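# Pooling Evaluations across Rounds Costs a Factor of $d$ in Linear Best Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination algorithms for linear bandits are usually analyzed with each round estimated from its own samples. When evaluations are expensive, it is natural to fit the model to everything collected so far, and the prompt selection algorithm GENSEC of Li et al. (2026) is written this way. We determine what this costs. Consider $K\ge10d$ arms in dimension $d$ with smallest constrained gap $H^{-1/2}$, and let least squares give weight $\rho^k$ to samples that are $k$ rounds old. For every sufficiently exploring allocator, the worst-case budget per round needed for error probability $\delta$ is

$$\Theta\Big(dH\big[\log(1/\delta)+\rho d+(1-\rho)\log\log(K/d)\big]\Big).$$

Full pooling therefore makes the budget quadratic in $d$, and the guarantee stated for GENSEC does not hold for least squares on the accumulated data. The failure already occurs with $d+1$ arms and no constraint, and it also affects phased elimination. In contrast, averaging the per-round predictions uses every round and needs only $\Theta(dH\log(1/\delta))$ pulls per round.

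## 1 Introduction

Selecting a prompt for a language model under an evaluation budget is a pure-exploration bandit problem. Li et al. (2026) study the version in which one metric is maximized while another must exceed a threshold. Their algorithm, GENSEC, repeatedly evaluates the surviving prompts, fits a shared reward model, and removes the lowest-ranked prompts. For a linear model with unit-variance noise and $n$ pulls per round, they bound its error probability by

$$48\lceil\log_2K\rceil\exp\Big(-\frac{n}{24\,dH}\Big).\tag{1}$$

Their paper contains two versions of the algorithm. The main-text version, for which their Theorem 1 is stated, accumulates observations across rounds. The appendix version, for which (1) is proved, keeps only the current round. Discarding data is a familiar way to obtain independence in a proof, and one would expect the version with more data to be at least as accurate. This leads to our question: *how much budget does elimination need when the shared model is fitted to the pooled data?*

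We make three contributions.

- First, we show that pooling can make elimination fail with probability tending to one, at a budget where (1) is exponentially small in $d$. The example consists of an orthonormal basis and one more arm (Proposition 1).
- Second, we determine the worst-case budget up to constants for every discount factor between discarding and pooling (Theorem 1). The lower bound holds for every allocator that depends on the active set and explores it sufficiently. Hence Theorem 1 of Li et al. (2026) is false when read with least squares on the accumulated data. Their appendix theorem is unaffected.
- Third, we analyze a safe form of reuse (Theorem 2). It replaces the prefactor $48\lceil\log_2K\rceil$ in (1) by $12$, which is impossible when old data are discarded. When few arms are nearly optimal, it also gains a factor of order $\log K$ in the exponent.

## 2 Related Works

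**Elimination with linear rewards.** Sequential Halving (Karnin et al., 2013) has been combined with optimal design by Azizi et al. (2022), Yang and Tan (2022) and Kone et al. (2025). These analyses, like that of phased elimination (Lattimore and Szepesvári, 2020, Chapter 22), use fresh samples in each round. Constrained identification is studied by Faizal and Nair (2022), Camilleri et al. (2022) and Bian and Tan (2025). Maiti et al. (2026) give recent minimax bounds for the unconstrained problem. For independent arms, Fabiano and Cazenave (2021) consider weights between discarding and keeping old samples. *To our knowledge, the cost of pooling in linear elimination has not been determined.*

**Bias under adaptive sampling.** Sampling promising arms more often biases sample means downward (Nie et al., 2018). In linear models, self-normalized bounds (Abbasi-Yadkori et al., 2011) allow prediction errors about $\sqrt d$ times larger than under a fixed design. Specially constructed adaptive designs attain this factor (Lattimore and Szepesvári, 2020, Chapter 20; Khamaru et al., 2021; Lattimore, 2023). Hamidi and Bayati (2020) use the accumulation of coordinate biases to defeat linear Thompson sampling with changing action sets. We borrow this mechanism. *Here the arm set is fixed, the algorithm's own near-optimal designs produce the bias, and no allocator in the framework removes it.*

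**Inference from batches.** Martingale-based corrections of least squares appear in Deshpande et al. (2018), and combinations of per-batch estimates appear in Zhang et al. (2020). The estimator in Section 5 is of this kind. *Our contribution there is its guarantee under elimination.*

## 3 Best Feasible Prompt Identification with Reused Evaluations

There are $K$ arms (prompts) with known features $\phi(x)\in\mathbb R^d$. Pulling $x$ returns $(\mu_1(x),\mu_2(x))$ plus independent $N(0,I_2)$ noise, where $\mu_j(x)=\phi(x)^\top\theta^{(j)}$. The target $x^\star$ maximizes $\mu_1$ subject to $\mu_2\ge\tau$. Following Li et al. (2026), the constrained gap of $x\ne x^\star$ is

$$\Delta(x)=\min\big\{\max\{\tau-\mu_2(x),\ \mu_1(x^\star)-\mu_1(x)\},\ \mu_2(x^\star)-\tau\big\}.$$

Let $\mathcal I(K,d,H)$ be the class of instances in which every gap is at least $\Delta:=H^{-1/2}$.

### 3.1 General framework

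We use the Sequential Halving schedule. It has $R=\lceil\log_2K\rceil$ rounds of $n$ pulls, and $l_r=\lceil K/2^r\rceil$ arms survive round $r$.

> **Algorithm 1: GENSEC (Li et al., 2026).** Let $A_0$ contain all arms. For $r=1,\dots,R$:
>
> 1. Let the allocator distribute $n$ pulls over $A_{r-1}$, and observe the results.
> 2. Compute estimates $\hat\mu_{1,r}(x)$ and $\hat\mu_{2,r}(x)$ for $x\in A_{r-1}$.
> 3. Rank the arms with $\hat\mu_{2,r}>\tau$ first, by decreasing $\hat\mu_{1,r}$. Rank the rest by decreasing $\hat\mu_{2,r}$. Break ties by index.
> 4. Let $A_r$ be the first $l_r$ arms.
>
> Return the arm in $A_R$.

**Definition 1.** Let $\beta\ge1$. A *$\beta$-exploring allocator* is a deterministic rule that takes the round number, the budget $n$, the features and the active set $A$. It selects at most $n$ pulls from $A$, whose Gram matrix $V$ satisfies

$$\beta\,\mathrm{rank}(A)\,V\succeq n\,\phi(x)\phi(x)^\top\quad\text{for all }x\in A.\tag{2}$$

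Here $\mathrm{rank}(A)$ is the dimension spanned by the active features.

Condition (2) says that one round predicts every active arm with variance at most $\beta\,\mathrm{rank}(A)/n$. An exact G-optimal design has $\beta=1$ (Kiefer and Wolfowitz, 1960). The rounded design of Li et al. (2026) satisfies (2) with an absolute constant when $n\ge45d$, and (1) corresponds to $\beta=3$.

**Pooled least squares.** For $\rho\in[0,1]$, the estimator $\mathrm{LS}_\rho$ fits each objective in round $r$ by minimizing

$$\sum_{s\le r}\rho^{\,r-s}\sum_{t\in\text{round }s}\big(f_j^{(t)}-\phi(x^{(t)})^\top\theta\big)^2,$$

where $f^{(t)}$ is the observation from pull $t$ and $0^0=1$. Thus $\rho=0$ discards old rounds and $\rho=1$ pools them.

### 3.2 Motivating example

Take a single objective, arms $e_1,\dots,e_d$, and one more arm $x^\star=\mathbf 1/\sqrt d$. Let $\theta=\Delta\mathbf 1/(\sqrt d-1)$, so that every basis arm has gap $\Delta$.

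After the first round, the overestimated basis arms survive, are sampled again, and move back toward their means. The underestimated ones are eliminated and keep their errors. The pooled prediction for $x^\star$ adds up these errors.

**Proposition 1.** *Consider this instance with exact G-optimal designs and $\mathrm{LS}_1$, and let $d\to\infty$.*

*(a) If $n/d\to\infty$ and $n\le d^2H/80$, then Sequential Halving, with pull counts rounded down, eliminates $x^\star$ within two rounds with probability tending to one.*

*(b) If $\Delta=1$ and $\log(1/\delta)=o(d)$, the same holds for phased elimination with confidence parameter $\delta$ (Lattimore and Szepesvári, 2020, Algorithm 12).*

In case (b), every later pull incurs regret $1$. The proof is in Appendix C.

## 4 The Budget of Pooled Least Squares

The example could be repaired by pulling $x^\star$ more often. Our main result shows that no choice of allocator works in general.

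**Theorem 1.** *For each $\beta\ge1$ there are $c,C>0$ with the following property. Let $K\ge10d$, $\rho\in[0,1]$ and $\delta\in(0,1/4]$, and define*

$$n^\star_\rho=dH\Big[\log\frac1\delta+\rho d+(1-\rho)\log\log\frac Kd\Big].$$

*Run Algorithm 1 with $\mathrm{LS}_\rho$ and any $\beta$-exploring allocator.*

*(i) If $n\ge Cn^\star_\rho$, the error probability is at most $\delta$ on every instance in $\mathcal I(K,d,H)$.*

*(ii) If $n\le cn^\star_\rho$, it exceeds $\delta$ on some instance in $\mathcal I(K,d,H)$.*

*(iii) If $\rho d\ge C$ and $n\le c\rho d^2H$, it is at least $0.9$ on some instance in $\mathcal I(K,d,H)$.*

For $K=10d$ and constant $\delta$, discarding needs $\Theta(dH)$ pulls per round and pooling needs $\Theta(d^2H)$. Matching the former requires $\rho=O(1/d)$, so no constant discount suffices. Growing round lengths do not help either: Lemma 4 shows that the second round needs order $\rho d^2H$ pulls however short the first round is.

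**Proof sketch of Theorem 1.**

**Step 1:** Split each prediction error into a fresh Gaussian term and a term inherited from old rounds. One discounted sum of $\chi^2$ variables controls the inherited terms of all active arms, which gives the upper bound (Lemma 2).

**Step 2:** The optimal arm must pass the feasibility check in every round. This forces the first and third terms of $n^\star_\rho$ (Lemma 3).

**Step 3:** For the middle term, hide the optimal arm among the rows $h$ of a Hadamard matrix. We choose a prior under which the first-round constraint estimates of the basis arms are independent and centered at $\tau$, with *variances* that encode $h$. The active set records only which estimates exceed $\tau$, so it tells the allocator nothing about $h$.

**Step 4:** The selection bias does depend on these variances. It aligns with $h$ and makes the optimal arm appear infeasible (Lemma 4).

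## 5 Reuse by Averaging Predictions

Let $V_s$ be the Gram matrix of round $s$, and let $\tilde\mu_{j,s}(x)$ be the least-squares prediction from that round alone. Define the estimator AVG by

$$\hat\mu_{j,r}(x)=\frac{\sum_{s\le r}w_s(x)\,\tilde\mu_{j,s}(x)}{\sum_{s\le r}w_s(x)},\qquad w_s(x)=\frac1{\phi(x)^\top V_s^\dagger\phi(x)}.$$

An arm with zero feature gets estimate $0$. Write $\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$ for the ordered gaps.

**Theorem 2.** *Let $K\ge2$. With AVG and any $\beta$-exploring allocator, Algorithm 1 satisfies, on every instance in $\mathcal I(K,d,H)$,*

$$\Pr[x^\star\notin A_R]\le5\sum_{r=1}^R2^r\exp\Big(-\frac{rn\,\Delta^2_{(\lceil l_r/2\rceil)}}{8\beta d}\Big)\tag{3}$$

*and*

$$\Pr[x^\star\notin A_R]\le12\exp\Big(-\frac n{8\beta dH}\Big).\tag{4}$$

*For $K\ge10d$ and $\delta\le1/4$, the resulting budget $O(dH\log(1/\delta))$ per round is optimal up to constants among estimators that agree with least squares in the first round.*

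For fixed $\beta$, the three ways of treating old data compare as follows.

| Treatment of old rounds | Order of worst-case budget per round |
|---|---|
| Discard them ($\mathrm{LS}_0$) | $dH[\log(1/\delta)+\log\log(K/d)]$ |
| Pool their samples ($\mathrm{LS}_1$) | $dH[\log(1/\delta)+d]$ |
| Average their predictions (AVG) | $dH\log(1/\delta)$ |

Bound (3) can also recover the whole budget $nR$ in the exponent. Suppose all but $\sqrt K$ of the gaps are at least $\Delta\sqrt R$. In each round, either $\lceil l_r/2\rceil>\sqrt K$ or $r\ge R/5$. Hence (3) is at most $20K\exp(-nR/(40\beta dH))$.

When the features are linearly independent, AVG and $\mathrm{LS}_1$ both equal the running sample mean. Pooling is therefore safe for $d$ independent arms, while Proposition 1 shows that one additional arm can break it.

**Proof sketch of Theorem 2.** Each weight is fixed before its round is observed, so the weighted errors of an arm form a martingale. Survivors tend to have favorable errors, which costs a factor $2^r$ in round $r$. The precision grows linearly in $r$ and absorbs this factor. Details are in Appendix B.

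## 6 Conclusion

In linear elimination, pooling rounds in one least-squares fit can cost a factor of $d$, whereas averaging their predictions improves on discarding them. These are worst-case results about Algorithm 1, and they do not bear on the experiments of Li et al. (2026), which use other estimators. In our simplest example the bias is about $0.11\sqrt d$ first-round standard errors, so it matters only in high dimension. Nonlinear reward models and allocators that inspect the estimates remain to be studied.

# Appendix

## A Pooled least squares

### A.1 Settings and notations

Fix an objective and drop its index. Let $S_s=\sum_t\phi(x^{(t)})\eta^{(t)}$, where the sum runs over round $s$ and $\eta^{(t)}$ is the noise. Given the earlier rounds, $V_s$ is fixed and $S_s\sim N(0,V_s)$.

Put $\bar V_r=\sum_{s\le r}\rho^{r-s}V_s$. By (2), every active feature lies in the range of $\bar V_r$. Hence

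$$\hat\mu_r(x)-\mu(x)=\phi(x)^\top\bar V_r^\dagger\sum_{s\le r}\rho^{r-s}S_s\qquad(x\in A_{r-1}).\tag{5}$$

A *null arm* has feature $0$. Both of its estimates are always $0$, so it appears feasible whenever $\tau<0$. We write $\bar\Phi$ for the standard normal tail and $\circ$ for the coordinatewise product.

**Lemma 1.** *Let $0<\varepsilon\le\Delta(x)/2$. If $\hat\mu_j(x^\star)>\mu_j(x^\star)-\varepsilon$ and $\hat\mu_j(x)<\mu_j(x)+\varepsilon$ for $j=1,2$, then $x^\star$ is ranked ahead of $x$.*

*Proof.* Since $\mu_2(x^\star)\ge\tau+2\varepsilon$, the arm $x^\star$ appears feasible. If $\mu_2(x)\le\tau-2\varepsilon$, then $x$ appears infeasible. Otherwise $\mu_1(x)\le\mu_1(x^\star)-2\varepsilon$, and so $\hat\mu_1(x)<\hat\mu_1(x^\star)$. ∎

### A.2 Upper bound

**Lemma 2.** *Let $K\ge10d$, $u=n/(64\beta dH)$ and $R_0=\lceil\log_2(K/d)\rceil+1$. If $u\ge\max\{8,\ \rho d,\ 8(1-\rho)\log R_0\}$, then the error probability with $\mathrm{LS}_\rho$ is at most $24e^{-u/8}$.*

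*Proof.* Define the deterministic quantity

$$T_r=\sum_{s\le r}\rho^{r-s}\max\{1,d/l_{s-1}\}.$$

An arm $x\in A_{r-1}$ was active in every round $s\le r$. Summing (2) over these rounds gives $\bar V_r\succeq\frac{nT_r}{\beta d}\phi(x)\phi(x)^\top$. Thus $v=\bar V_r^\dagger\phi(x)$ satisfies

$$v^\top\bar V_rv\le\frac{\beta d}{nT_r}.$$

Split (5) into the *fresh term* $v^\top S_r$ and the *old term* $\sum_{s<r}\rho^{r-s}v^\top S_s$.

Given the earlier rounds, the fresh term is centered Gaussian with variance at most $\beta d/(nT_r)$. Each of its tails at $\Delta/4$ therefore has probability at most $e^{-2uT_r}$.

For the old term, let $\chi_s=S_s^\top V_s^\dagger S_s$ and $X_r=\sum_{s<r}\rho^{r-s}\chi_s$. By Cauchy–Schwarz, simultaneously for all active arms,

$$\Big|\sum_{s<r}\rho^{r-s}v^\top S_s\Big|\le\sum_{s<r}\rho^{r-s}\sqrt{v^\top V_sv}\,\sqrt{\chi_s}\le\sqrt{\frac{\beta dX_r}{nT_r}}.$$

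Conditionally on the past, $\chi_s$ is chi-squared with at most $d$ degrees of freedom. For $w\in[0,1]$, the conditional mean of $e^{w\chi_s/4}$ is thus at most $(1-w/2)^{-d/2}\le e^{wd/2}$. Since $\sum_{s<r}\rho^{r-s}\le\rho T_r$, we obtain $\mathbb Ee^{X_r/4}\le e^{\rho dT_r/2}$. An old term of magnitude at least $\Delta/4$ requires $X_r\ge4uT_r$. As $u\ge\rho d$, this has probability at most $e^{-uT_r/2}$.

By Lemma 1, eliminating $x^\star$ in round $r$ requires one of three events:

- Some old term has magnitude at least $\Delta/4$. This has probability at most $2e^{-uT_r/2}$.
- A fresh term of $x^\star$ is at most $-\Delta/4$. This has probability at most $2e^{-2uT_r}$.
- At least $l_r$ active arms have a fresh term of at least $\Delta/4$. By Markov's inequality and $l_{r-1}\le2l_r$, this has probability at most $4e^{-2uT_r}$.

The error probability is therefore at most $8\sum_re^{-uT_r/2}$.

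For every $r$ we have $T_r\ge\sum_{k<r}\rho^k\ge\frac12\min\{r,1/(1-\rho)\}$. For $r=R_0+k\le R$ with $k\ge1$, we also have $l_{r-1}\le2K/2^{r-1}\le2^{1-k}d$, so $T_r\ge k$. Hence

$$\sum_re^{-uT_r/2}\le\sum_{r\ge1}e^{-ur/4}+R_0e^{-u/(4(1-\rho))}+\sum_{k\ge1}e^{-uk/2},$$

where the middle term is absent if $\rho=1$. By the assumption on $u$, each of the three terms is at most $e^{-u/8}$. ∎

### A.3 Lower bounds

**Lemma 3.** *Let $K\ge10d$, $\delta\le1/4$ and $R_1=\lfloor\log_2(K/d)\rfloor$. There are absolute constants $c_0,C_0>0$ such that, for every $\beta$-exploring allocator, the error probability exceeds $\delta$ on some instance in $\mathcal I(K,d,H)$ in each of the following cases.*

*(a) The estimator agrees with least squares in round one, and $n\le c_0dH\log(1/\delta)$.*

*(b) The estimator is $\mathrm{LS}_\rho$, $(1-\rho)\log R_1\ge C_0$, and $n\le dH(1-\rho)\log R_1/(10\beta)$.*

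*Proof.* Use the arms $e_1,\dots,e_d$ and $K-d$ null arms. For an index $i$ chosen below and a large $M$, set

$$\tau=-\Delta,\qquad\theta^{(1)}=M(\mathbf 1+e_i),\qquad\theta^{(2)}=M(\mathbf 1-e_i).$$

Then $x^\star=e_i$ and all gaps equal $\Delta$.

For $r\le R_1$, let $A_r^\circ$ consist of all basis arms and the first $l_r-d$ null arms. These sets do not depend on $i$. Let $N_s$ be the number of pulls of $e_i$ that the allocator makes from $A^\circ_{s-1}$. Along this sequence of sets, the constraint estimate of $e_i$ under $\mathrm{LS}_\rho$ is

$$Z_r=\frac1{D_r}\sum_{s\le r}\rho^{r-s}\sqrt{N_s}\,\xi_s,\qquad D_r=\sum_{s\le r}\rho^{r-s}N_s,$$

with independent standard normal $\xi_s$.

As $M\to\infty$, with probability tending to one along this sequence, all basis arms have positive reward estimates and all arms other than $e_i$ appear feasible. The algorithm then follows the sets $A_r^\circ$ until the first round with $Z_r\le-\Delta$. In that round $e_i$ is ranked last and eliminated. It therefore suffices to show that $\Pr[\min_{r\le R_1}Z_r\le-\Delta]>\delta$.

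(a) Only round one is used. Choose $i$ with $N_1\le n/d$. Then $\Pr[Z_1\le-\Delta]\ge\bar\Phi(\sqrt{c_0\log(1/\delta)})$, which exceeds $\delta$ for small $c_0$.

(b) Choose $i$ with $\sum_{s\le R_1}N_s\le R_1n/d$. Then $\sum_{r\le R_1}D_r\le R_1n/(d(1-\rho))$, so at least $R_1/2$ rounds have $D_r\le2n/(d(1-\rho))$. Put $w=\lceil1/(1-\rho)\rceil$ and select every $w$-th such round.

By (2), $N_s\ge n/(\beta d)$ for all $s$. Also $\sum_{k<w}\rho^{2k}\ge(1-e^{-2})/(2(1-\rho))$. Given the noise up to the previous selected round, each selected $Z_r$ is therefore Gaussian with variance at least

$$\frac{(1-\rho)d}{10\beta n}\ge\frac{\Delta^2}{\log R_1}.$$

A Gaussian of fixed variance is most likely to lie in $(-\Delta,\Delta)$ when it is centered. Thus

$$\Pr\Big[\max_{r\le R_1}|Z_r|<\Delta\Big]\le\Big(1-2\bar\Phi\big(\sqrt{\log R_1}\big)\Big)^{\lfloor R_1/(2w)\rfloor}.$$

Here $R_1\ge e^{C_0}$, $w\le1+\log R_1$ and $\bar\Phi(\sqrt{\log R_1})=R_1^{-1/2-o(1)}$. The right side is thus at most $1/3$ for large $C_0$. By symmetry of $(Z_r)$, we get $\Pr[\min_rZ_r\le-\Delta]\ge1/3>\delta$. ∎

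The next lemma allows the first two rounds to have different lengths.

**Lemma 4.** *For each $\beta\ge1$ there are $c_\beta,C_\beta>0$ with the following property. Let $K\ge10d$ and $\rho d\ge C_\beta$, and let the first two rounds have budgets $n_1\le n_2\le c_\beta\rho d^2H$. For every $\beta$-exploring allocator, there is an instance in $\mathcal I(K,d,H)$ on which $\mathrm{LS}_\rho$ eliminates $x^\star$ within two rounds with probability at least $0.9$.*

*Proof.* Let $p\in(d/2,d]$ be a power of two, and work in $\mathbb R^p\subseteq\mathbb R^d$. By choosing $C_\beta$ large, we may assume that $p$ and $\rho p$ exceed any given function of $\beta$.

Measure all means in units of $\sqrt{p/n_2}$. Put $G_s=(p/n_2)V_s$ and rescale $S_s$ to have conditional covariance $G_s$. Then (5) holds with $G_s$ in place of $V_s$.

**Step 1: the arms.** Let $\mathcal H$ be the set of the $p-1$ nonconstant rows of the Sylvester–Hadamard matrix. These sign vectors have first coordinate $1$ and are orthogonal to each other and to $\mathbf 1$. For uniform $h\in\mathcal H$,

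$$\mathbb E\,hh^\top=\frac{pI-\mathbf 1\mathbf 1^\top}{p-1}\preceq2I.\tag{6}$$

Set $\kappa=10^{-6}\beta^{-5/2}$ and $L=\sqrt{n_2/(\rho n_1)}\ge1$. The arms are:

- *probes* $e_i$, for $i\le p$;
- *long arms* $-Le_i$, for $i\le p$;
- *candidates* $x_h=\kappa h/\sqrt p$, for $h\in\mathcal H$;
- $K-3p+1$ null arms.

The matrix $G_1$ is deterministic. Write $\rho G_1=\mathrm{diag}(a)+E_1$, where $E_1\succeq0$ is the contribution of the candidates. Every coordinate of a candidate has square $\kappa^2/p$, so $(E_1)_{ii}\le\kappa^2$. Applying (2) to the long arms gives $\rho(G_1)_{ii}\ge1/\beta$. All features have norm at most $L$, so $\mathrm{tr}(\rho G_1)\le p$. It follows that

$$a_i\ge\frac1{2\beta},\qquad\sum_ia_i\le p,\qquad G_1^{-1}\preceq2\beta\rho I.\tag{7}$$

**Step 2: the prior.** Define

$$t=(18\beta\rho)^{-1/2},\qquad\Delta_0=\frac{\kappa\rho t\sqrt p}{400\beta},\qquad\tau=-2\Delta_0.$$

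Note that $\Delta_0$ equals $\sqrt{\rho p}$ times a constant depending only on $\beta$.

Draw $h$ uniformly from $\mathcal H$. Put $t_i=t(2+h_i)$ and $\Gamma_h=\mathrm{diag}(t_i^{-2})$. By (7), $\Gamma_h\succeq2\beta\rho I\succeq G_1^{-1}$, so we may draw $\vartheta\sim N(0,\Gamma_h-G_1^{-1})$. For a large $M$, set

$$\theta^{(1)}=M(2\cdot\mathbf 1+h+e_1),\qquad\theta^{(2)}=\tau\mathbf 1+\vartheta.$$

The probes have rewards in $[M,4M]$ and the long arms have negative rewards. The candidate $x_h$ has reward at least $M\kappa\sqrt p\ge5M$, and every other candidate has reward $M\kappa/\sqrt p>0$.

From now on $S_1$ and $S_2$ refer to the constraint. The first-round estimate of $\theta^{(2)}$ is $\tau\mathbf 1+y$, where $y=\vartheta+G_1^{-1}S_1$ has law $N(0,\Gamma_h)$ given $h$. Hence $z=(t_iy_i)_{i\le p}$ is standard normal and *independent of $h$*.

Given $h$, the pair $(S_1,y)$ is jointly Gaussian with cross-covariance $I$. Therefore

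$$S_1=\Gamma_h^{-1}y+\xi=t(2z+h\circ z)+\xi,\tag{8}$$

where, given $(h,z)$, the vector $\xi$ is centered Gaussian with covariance $G_1-\Gamma_h^{-1}\preceq G_1$.

**Step 3: the first round.** Let $\mathcal E$ be the event that:

- $|x_h^\top\vartheta|<\Delta_0$;
- $|x_{h'}^\top y|<\Delta_0$ for all $h'\in\mathcal H$;
- every non-null arm has a first-round reward estimate of the correct sign.

Given $h$, the $p$ variables in the first two conditions are centered Gaussian with variance at most $\kappa^2/t^2$. The ratio of $\Delta_0^2$ to this bound is $p/(7200\beta^2)^2$. Thus $\Pr[\mathcal E]\ge0.98$ for large $p$ and $M$.

On $\mathcal E$ we have $\mu_2(x_h)=x_h^\top\vartheta>\tau+\Delta_0$. For $M\ge\Delta_0$, it follows that $x^\star=x_h$ and all gaps are at least $\Delta_0$. In the original units this is $\Delta_0\sqrt{p/n_2}$, which is at least $H^{-1/2}$ when $c_\beta$ is small enough.

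On $\mathcal E$, all candidates and null arms appear feasible, and probe $i$ appears feasible exactly when $z_i>0$. There are at least $l_1$ null arms, and they outrank the long arms and the remaining probes. So $A_1$ equals the set $A(z)$ made up of all candidates, the probes with $z_i>0$, and the lowest-indexed null arms needed to reach size $l_1$.

Since $K\ge10p$, this set contains at least $l_1-2p+1\ge l_2$ null arms. Hence $x_h$ is eliminated in round two if it appears infeasible there.

**Step 4: the second round.** Generate round two from $A(z)$ whether or not $\mathcal E$ holds. On $\mathcal E$ this agrees with the actual run. Then $G_2$ is a function of $z$ alone.

As in Step 1, $G_2=\mathrm{diag}(b)+E_2$ with $E_2\succeq0$ and $(E_2)_{ii}\le\kappa^2$. We have $b_i=0$ if $z_i\le0$, and (2) gives $b_i\ge1/(2\beta)$ if $z_i>0$. Define

$$W=(\rho G_1+G_2)^{-1},\qquad W_0=\mathrm{diag}\Big(\frac1{a_i+b_i}\Big),\qquad F=W_0-W.$$

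Then $0\preceq W\preceq W_0\preceq2\beta I$ and $0\preceq F\preceq W_0(E_1+E_2)W_0$. Consequently

$$\|F\|\le2\beta,\qquad\mathrm{tr}\,F\le8\beta^2\kappa^2p.\tag{9}$$

By (5) and (8), the second-round constraint error of $x_h$ is

$$\frac{\kappa\rho t}{\sqrt p}\,Q+\zeta,\qquad Q=h^\top W(2z+h\circ z),\qquad\zeta=x_h^\top W(\rho\xi+S_2).$$

Given $(h,z)$, the variable $\zeta$ is centered Gaussian with variance at most

$$x_h^\top W(\rho^2G_1+G_2)Wx_h\le x_h^\top Wx_h\le2\beta\kappa^2.$$

Since $\rho p$ is large, $\zeta\le\Delta_0$ with probability at least $0.98$.

Using $h_i^2=1$ and writing $z_i^+=\max\{z_i,0\}$, we have

$$Q=2h^\top Wz+\sum_i\frac{z_i}{a_i}-\sum_i\frac{b_i\,z_i^+}{a_i(a_i+b_i)}-h^\top F(h\circ z).$$

We bound the terms in turn, using that $h$ is independent of $(z,W,F)$.

- By (6) and (7), the first two terms have second moments at most $32\beta^2p$ and $4\beta^2p$. Both are $o(p)$ in probability.
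- The deterministic set $J=\{i:a_i\le2\}$ has at least $p/2$ elements. For $i\in J$ with $z_i>0$, we have $b_i/(a_i(a_i+b_i))\ge1/(10\beta)$. Since $\mathbb Ez_i^+=1/\sqrt{2\pi}$, Chebyshev's inequality gives $\sum_{i\in J}z_i^+\ge p/6$ with probability $1-o(1)$. The sum involving $z_i^+$ is then at least $p/(60\beta)$.
- By Cauchy–Schwarz, (6) and (9),
$$\mathbb E|h^\top F(h\circ z)|\le\big(\mathbb E\,h^\top Fh\big)^{1/2}\big(2\beta\,\mathbb E\|z\|^2\big)^{1/2}\le6\beta^{3/2}\kappa p.$$
By the choice of $\kappa$, the last term exceeds $p/(1000\beta)$ in magnitude with probability at most $0.006$.

For large $p$, it follows that $Q\le-p/(100\beta)$ with probability at least $0.98$. In that case $\kappa\rho tQ/\sqrt p\le-4\Delta_0$.

With probability at least $0.94$, the event $\mathcal E$ and the bounds on $\zeta$ and $Q$ all hold. The instance then lies in $\mathcal I(K,d,H)$, and

$$\hat\mu_{2,2}(x_h)<\Delta_0-4\Delta_0+\Delta_0=\tau,$$

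so $x^\star$ is eliminated. Averaging over $(h,\vartheta)$ yields a fixed instance in $\mathcal I(K,d,H)$ on which this happens with probability at least $0.9$. ∎

### A.4 Proof of Theorem 1

For $K\ge10d$ we have $\log R_0\le3\log\log(K/d)$ and $\log R_1\ge\log\log(K/d)$. Part (i) now follows from Lemma 2. Part (iii) is Lemma 4 with $n_1=n_2=n$.

For part (ii), let $\Lambda$ be the largest of the three bracketed terms in $n^\star_\rho$, so that $n\le3c\,dH\Lambda$. Put $C'=\max\{1,C_0,C_\beta\}$ and take $c$ small in terms of $\beta$.

If $\Lambda\le C'\log(1/\delta)$, Lemma 3(a) applies. Otherwise $\Lambda>C'$, and $\Lambda$ equals either $\rho d$ or $(1-\rho)\log\log(K/d)$. Lemma 4 applies in the first case and Lemma 3(b) in the second. ∎

## B Proof of Theorem 2

Fix an objective and an arm $x$ with nonzero feature; null arms have no estimation error. Set $w_s(x)=0$ once $x$ has been eliminated, and define

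$$Y_r=\sum_{s\le r}w_s(x)\big(\tilde\mu_s(x)-\mu(x)\big),\qquad P_r=\sum_{s\le r}w_s(x).$$

Given the earlier rounds, the $s$-th increment of $Y$ is $N(0,w_s(x))$. Hence $\exp(\varepsilon Y_r-\varepsilon^2P_r/2)$ has mean one for each $\varepsilon>0$.

If $x\in A_{r-1}$, then (2) gives $P_r\ge rn/(\beta d)$. If also $\hat\mu_r(x)-\mu(x)\ge\varepsilon$, then $Y_r\ge\varepsilon P_r$. Markov's inequality yields

$$\Pr\big[x\in A_{r-1},\ \hat\mu_r(x)-\mu(x)\ge\varepsilon\big]\le\exp\Big(-\frac{rn\varepsilon^2}{2\beta d}\Big).\tag{10}$$

The same bound holds for the lower tail.

Take $\varepsilon=\Delta_{(\lceil l_r/2\rceil)}/2$, and let $p_r$ be the right side of (10). If $x^\star$ is eliminated in round $r$, then at least $l_r$ arms are ahead of it, and at least $l_r/2$ of them have gap at least $2\varepsilon$. By Lemma 1, either $x^\star$ is underestimated by at least $\varepsilon$ in some objective, or at least $l_r/2$ active arms are overestimated by at least $\varepsilon$ in some objective.

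Apply Markov's inequality to the count over all $K$ original arms. The probability of elimination in round $r$ is then at most

$$2p_r+\frac{2Kp_r}{l_r/2}\le(2+4\cdot2^r)p_r\le5\cdot2^rp_r.$$

Summing over $r$ proves (3).

Let $q=\exp(-n/(8\beta dH))$, so that $p_r\le q^r$. If $q\le1/12$, then (3) is at most $10q/(1-2q)\le12q$. If $q>1/12$, then (4) is trivial. The optimality claim is Lemma 3(a). ∎

## C Proof of Proposition 1

The uniform design on $e_1,\dots,e_d$ gives every arm leverage $d$, so it is G-optimal. The optimal information matrix is unique, and its zero off-diagonal entries force weight $0$ on $x^\star$. If $x^\star$ survives together with a proper subset $J$ of the basis arms, the active features are independent. The second design is then uniform on them.

**Lemma 5.** *Suppose round one pulls each $e_i$ exactly $N$ times, with standardized errors $g_i$. Suppose round two pulls $x^\star$ and each $e_i$, $i\in J$, exactly $qN$ times, where $J$ and $q>0$ depend on round one and $q=O_P(1)$. Put $v=1-\frac q{1+q}\frac{|J|}d$. In units of $N^{-1/2}$, the errors of $\mathrm{LS}_1$ satisfy*

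$$\hat\mu(x^\star)-\mu(x^\star)=-\frac q{(1+q)(1+qv)\sqrt d}\sum_{i\in J}g_i+O_P(1),$$

$$\max_i|\hat\mu(e_i)-\mu(e_i)|=O_P(\sqrt{\log d}).$$

*Proof.* Let $g_i'$ and $g_0'$ be the standardized second-round errors of $e_i$ and $x^\star$.

First omit the pulls of $x^\star$. The coordinate errors are $u_i=g_i$ for $i\notin J$ and $u_i=(g_i+\sqrt q\,g_i')/(1+q)$ for $i\in J$. The inverse Gram matrix is diagonal, with entries $v_i=1$ and $v_i=1/(1+q)$ respectively, and their average is $v$. The error at $x^\star$ is

$$\bar u=\frac1{\sqrt d}\sum_iu_i=-\frac q{(1+q)\sqrt d}\sum_{i\in J}g_i+O_P(1).$$

Now add the pulls of $x^\star$. By the Sherman–Morrison formula, the errors at $x^\star$ and $e_i$ become

$$\frac{\bar u+v\sqrt q\,g_0'}{1+qv}\qquad\text{and}\qquad u_i+\frac{v_i}{\sqrt d}\cdot\frac{\sqrt q\,g_0'-q\bar u}{1+qv}.$$

Both claims follow, since $\bar u=O_P(\sqrt d)$ and $\max_i|u_i|=O_P(\sqrt{\log d})$. ∎

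*Proof of Proposition 1(a).* Let $J$ index the $l_1-1$ largest $g_i$. Either $x^\star$ is eliminated in round one, or the active set is $\{x^\star\}\cup\{e_i:i\in J\}$.

We have $N=\lfloor n/d\rfloor$, $q\to2$ and $v\to2/3$. Also $d^{-1}\sum_{i\in J}g_i\to1/\sqrt{2\pi}$ in probability. By Lemma 5, $x^\star$ is underestimated by

$$\Big(\frac2{7\sqrt{2\pi}}+o_P(1)\Big)\sqrt d$$

units, while every basis arm has error $o_P(\sqrt d)$. The gap is $\Delta\sqrt N\le\sqrt{d/80}$ units. Since $2/(49\pi)>1/80$, the arm $x^\star$ is ranked last in round two with probability tending to one. ∎

*Proof of Proposition 1(b).* In phase $\ell$, with design $\pi_\ell$, the algorithm pulls each active arm $x$

$$\big\lceil2d\,4^\ell\pi_\ell(x)\log(K\ell(\ell+1)/\delta)\big\rceil$$

times. It then removes the arms whose estimates are more than $2^{1-\ell}$ below the largest estimate of an active arm.

Thus $N=\lceil8\log(2K/\delta)\rceil$. Since $N\ge8\log d$, the arm $x^\star$ leads after phase one with probability tending to one. The gap equals the first threshold, so the surviving basis arms are

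$$J=\{i:g_i\ge\bar g\},\qquad\bar g=d^{-1/2}\sum_ig_i\sim N(0,1).$$

Fix $T>0$ and consider the event $|\bar g|\le T$. The function $s\mapsto\sum_ig_i\mathbb 1\{g_i\ge s\}$ is unimodal, so its minimum over $[-T,T]$ is at an endpoint. By the law of large numbers, there is $c_T>0$ such that, outside an event of probability $o(1)$,

$$c_Td\le|J|<d\qquad\text{and}\qquad\sum_{i\in J}g_i\ge c_Td.$$

It follows that $q$ lies between $1$ and a constant depending on $T$.

By Lemma 5, $x^\star$ is underestimated by $\Omega_T(\sqrt d)$ units in phase two, while the other errors are $o_P(\sqrt d)$. The gap plus the second threshold is $\frac32\sqrt N=o(\sqrt d)$ units. Hence $x^\star$ is eliminated with probability at least $\Pr[|\bar g|\le T]-o(1)$. Letting $T\to\infty$ completes the proof. ∎
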